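# Algorithms and guarantees for matrix completion over $\mathbb{F}_2$ at logarithmic rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X^\star$ be an $n\times n$ matrix over $\mathbb{F}_2$ of rank $r$ whose row and column spaces have minimum distance proportional to $n$. Saunderson, Fazel and Hassibi showed how to complete $X^\star$ from about $n^{2-1/(r+1)}$ random entries in time $n^{O(r)}$. For $r\le\log_2^2 n$ we replace $r$, in both exponents, by $O(1+r/\log n)$. In particular, for fixed $c$, every such matrix of rank at most $c\log_2 n$ can be completed in polynomial time, with high probability, from $\tilde O(n^{2-1/(2\lceil c+1/4\rceil)})$ random entries. This is $\tilde O(n^{3/2})$ when $c\le 3/4$, and a spectral variant uses only $\tilde O(n^{1+c})$ entries when $c\le 1/2$. We then prove lower bounds for the restricted class of estimators that are polynomials of degree at most a small power of $n$. These match our exponents for all $c\le 3/4$, and have the same form $2-\Theta(1/c)$ for large $c$.**

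## I. Introduction

Let $X^\star$ be a matrix of rank $r$ over $\mathbb{F}_2$, each entry of which is revealed independently with probability $p$. We wish to recover $X^\star$ efficiently with $p$ as small as possible. Completion over finite fields arises in index coding [2] and is NP-hard in the worst case [3]. Throughout this introduction $X^\star$ is $n\times n$, and its row and column spaces have minimum distance at least $\delta n$ for a fixed $\delta>0$.

Saunderson, Fazel and Hassibi [1] complete $X^\star$ by finding low-weight relations among its rows and columns. For a general matrix they use relations of weight $r+1$, about $n^{2-1/(r+1)}$ entries, and time $O(n^{2r+3})$. When $r=c\log_2 n$ this means a constant fraction of the entries and superpolynomial time. They obtain $\tilde O(n^{5/3})$ entries and polynomial time if $X^\star$ has $2^r$ distinct rows and columns, which forces $c\le1$.

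Soleymani et al. [4] sharpen the error probability of that algorithm for random matrices, still with weight $r+1$, and study message passing empirically. Yan et al. [5] show that $O(nr\log n)$ entries identify $X^\star$ under an analogue of incoherence, but this result is information-theoretic. One can also treat $(-1)^{X^\star}$ as a real matrix of rank at most $2^r$ and apply real completion, estimation or biclustering methods [5]–[7]. Related spectral ideas break block-local pseudorandom generators [8], [9]. Guarantees based on this rank bound are vacuous once $2^r\ge n$.

Our main result (Theorem 1, Section IV) strengthens the main theorem of [1]. That theorem needs the codes defined by the low-weight relations to have both small dimension and large minimum distance. We show that small dimension is enough, and that the Hamming bound supplies it for every matrix. To our knowledge this gives the first polynomial-time guarantee from $n^{2-\Omega(1)}$ entries at rank $c\log_2 n$ for arbitrary fixed $c$. Section V gives a spectral variant for small $c$. Section VI proves lower bounds for low-degree estimators, in the framework of [10], [11]. The exponents of $n$ in the number of entries are as follows.

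| Rank at most $c\log_2 n$ | Polynomial-time algorithm | Low-degree lower bound |
|---|---|---|
| $0<c\le 1/2$ | $1+c$ | $1+c$ |
| $1/2\le c\le 3/4$ | $3/2$ | $3/2$ |
| $c>3/4$ | $2-\frac{1}{2\lceil c+1/4\rceil}$ | $3/2$, and $2-\frac1{c-2}$ if $c>4$ |

The change at $2^r=\sqrt n$ parallels the one found for block models with $\sqrt n$ communities [12]. The lower bounds do not apply to all polynomial-time algorithms, and for $c>3/4$ they leave a gap.

## II. Notation and preliminaries

We follow the notation of [1]. Thus $S\sim\mathcal B(T,p)$ contains each element of $T$ independently with probability $p$, $P_S$ is the projection onto the coordinates in $S$, and $e_S$ is the indicator vector of $S$. For a subspace $\mathcal C$, its minimum distance is $d(\mathcal C)$, and $[\mathcal C]_{\le s}$ is the span of its elements of weight at most $s$. The space $\mathcal C_1\otimes\mathcal C_2$ consists of the matrices with all columns in $\mathcal C_1$ and all rows in $\mathcal C_2$.

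The matrix $X^\star\in\mathbb F_2^{n_1\times n_2}$ has rank $r\ge1$, column space $\mathcal C_{\rm col}$ and row space $\mathcal C_{\rm row}$. Our algorithms are given $r$ and positive lower bounds $d_1\le d(\mathcal C_{\rm col})$ and $d_2\le d(\mathcal C_{\rm row})$. Put $n=\max\{n_1,n_2\}$ and $d=\min\{d_1,d_2\}$, and let $\epsilon\in(0,1)$. We use the following extension of [1, Lemma 1] several times.

**Lemma 1.** *Let $\mathcal C\subseteq\mathbb F_2^N$ have dimension $k$, let $S\sim\mathcal B([N],p)$, and let $\mathcal C_S=\{x\in\mathcal C:P_S(x)=0\}$. Put $w=(k+\log(1/\epsilon))/p$. With probability at least $1-\epsilon$, every element of $\mathcal C_S$ has weight less than $w$, and the union of their supports has size less than $2w$.*

*Proof.* Some element of weight at least $w$ vanishes on $S$ with probability at most $2^ke^{-pw}\le\epsilon$. Each coordinate in the union of the supports is non-zero in exactly half of the elements of $\mathcal C_S$. The size of the union is therefore twice the average weight. □

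## III. Basic strategy

Low-weight relations need not determine all of $X^\star$. We use them to determine most of its entries, after which relations of higher weight can be found by elimination.

### A. The algorithm

Fix positive integers $s_1,s_2$. The checks in step 1 and the linear system in step 2 are those of [1].

1. Let $\mathcal H_1$ consist of the non-empty sets of at most $s_1$ rows that sum to zero on every column in which all of them are revealed. Define $\mathcal H_2$ likewise for columns, using $s_2$. Put $\hat{\mathcal C}_i=\operatorname{span}\{e_S:S\in\mathcal H_i\}^\perp$.
2. Solve $P_\Omega(X)=P_\Omega(X^\star)$ for $X\in\hat{\mathcal C}_1\otimes\hat{\mathcal C}_2$, reporting failure if there is no solution. Call an entry *known* if all solutions agree on it. If every entry is known, return the solution.
3. Let $R$ be the set of rows with fewer than $d_2/(r+1)$ unknown entries. Start with $B=\emptyset$. For each $i\in R$, restrict the rows $B\cup\{i\}$ to the columns in which all of them are known. If row $i$ is then a combination of the rows $B$, record the coefficients. Otherwise add $i$ to $B$ and record the corresponding unit vector. Let $U$ be the matrix of recorded coefficients, padded with zeros.
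4. For each column $j$, solve $(Uv_j)_i=X^\star_{ij}$ over all $i\in R$ with $(i,j)\in\Omega$. Let $V$ have rows $v_j^T$. Complete each row of $X^\star$ to an element of the column space of $V$.

By step 2, the algorithm succeeds whenever that of [1] does with the same $s_1,s_2$.

### B. Complexity

Let $s=\max\{s_1,s_2\}$. Step 1 examines at most $2n^s$ sets, spending $O(n^2)$ operations on each to test it and update a basis. Step 2 is a linear system with $O(n^2)$ equations and unknowns, and steps 3 and 4 are cheaper. The total is $O(n^{s+2}+n^6)$.

## IV. Linear-algebraic completion with guarantees

### A. Analysis

Define
$$\mathcal C_1=[\mathcal C_{\rm col}^\perp]_{\le s_1}^\perp,\qquad \mathcal C_2=[\mathcal C_{\rm row}^\perp]_{\le s_2}^\perp,\qquad k_i=\dim\mathcal C_i .$$
These spaces do not depend on $\Omega$, and $X^\star\in\mathcal C_1\otimes\mathcal C_2$. We first examine steps 3 and 4.

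**Lemma 2.** *If the known entries agree with $X^\star$, then the columns of $U$ are a basis for $P_R(\mathcal C_{\rm col})$.*

*Proof.* Suppose inductively that the rows $B$ of $X^\star$ are independent, so that $|B|\le r$. The test for row $i$ discards fewer than $d_2$ columns, so the restriction is injective on $\mathcal C_{\rm row}$. Hence its outcome and coefficients are valid for the full rows, and the induction continues. At the end, the submatrices on rows $R$ and $B$ satisfy $X^\star_R=UX^\star_B$. Here $X_B^\star$ has full row rank and $U$ contains an identity matrix, which gives the result. □

**Lemma 3.** *Let $R_0$ omit at most $d_1/2$ rows. Let $\Omega''\sim\mathcal B([n_1]\times[n_2],p')$ be independent of $R_0$, where $p'd\ge2(r+\log(n/\epsilon))$. With probability at least $1-2\epsilon$, the following holds for all $R\supseteq R_0$ and $\Omega\supseteq\Omega''$: step 4, given a basis $U$ for $P_R(\mathcal C_{\rm col})$, returns $X^\star$.*

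*Proof.* The code $P_{R_0}(\mathcal C_{\rm col})$ has dimension $r$ and distance at least $d_1/2$. Apply Lemma 1, with $\epsilon/n$ in place of $\epsilon$, to this code in each column and to $\mathcal C_{\rm row}$ in each row. With probability at least $1-2\epsilon$, no non-zero codeword vanishes on the sampled positions in any of these cases.

Then each $v_j$ is unique, and $X^\star_R=UV^T$. Since $X_R^\star$ has rank $r$, the column space of $V$ is $\mathcal C_{\rm row}$. Each row has a unique completion in this space. □

We can now state our main result.

**Theorem 1.** *Let $\Omega\sim\mathcal B([n_1]\times[n_2],p)$ with $p\ge\max\{p_0,p_1,p_2,p_3\}$, where*
$$p_0=\frac{8(r+1)\,(k_1k_2+\log(1/\epsilon))}{d_1d_2},\qquad p_3=\frac{4(r+\log(n/\epsilon))}{d},$$
$$p_1=\left(\frac{s_1\log n+\log(1/\epsilon)}{d_2}\right)^{1/s_1},\qquad p_2=\left(\frac{s_2\log n+\log(1/\epsilon)}{d_1}\right)^{1/s_2}.$$
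*Then the algorithm of Section III returns $X^\star$ with probability at least $1-5\epsilon$.*

*Proof.* A set of at most $s_1$ rows with sum zero always belongs to $\mathcal H_1$. A set with non-zero sum belongs to it with probability at most $(1-p^{s_1})^{d_2}\le\epsilon n^{-s_1}$. The same holds for columns. So, with probability at least $1-2\epsilon$, we have $\hat{\mathcal C}_i=\mathcal C_i$ for $i=1,2$. In that case the known entries are correct.

For the analysis, couple $\Omega$ with independent sets $\Omega',\Omega''$ of density $p/2$ so that $\Omega\supseteq\Omega'\cup\Omega''$. Let $E$ be the union of the supports of the elements of $\mathcal C_1\otimes\mathcal C_2$ that vanish on $\Omega'$. By Lemma 1, with probability at least $1-\epsilon$,
$$|E|<\frac{4(k_1k_2+\log(1/\epsilon))}{p}\le\frac{d_1d_2}{2(r+1)}.$$
Let $R_0$ be the set of rows containing fewer than $d_2/(r+1)$ elements of $E$. It depends only on $\Omega'$, and on this event it omits at most $d_1/2$ rows.

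When $\hat{\mathcal C}_i=\mathcal C_i$, the difference of two solutions in step 2 is supported in $E$. Thus every unknown entry lies in $E$, and $R\supseteq R_0$. Lemmas 2 and 3 finish the proof. □

The corresponding $p_0$ in [1, Theorem 1] has denominator $d(\mathcal C_1)d(\mathcal C_2)$. A single row lying in no low-weight relation makes $d(\mathcal C_1)=1$. Theorem 1 involves only the distances of the row and column spaces of $X^\star$.

### B. Applications of Theorem 1

*1) General matrices:* The dimensions $k_i$ can be bounded with no assumption on $X^\star$.

**Lemma 4.** *If $s_1=s_2=2t$ then $k_1,k_2\le t\,2^{r/t}$.*

*Proof.* This is the Hamming bound. Choose a set $I$ of $k_1$ coordinates with $P_I(\mathcal C_1)=\mathbb F_2^{k_1}$. No non-zero element of $\mathcal C_1^\perp$ is supported in $I$. Hence the rows $I$ of $X^\star$ satisfy no relation of weight at most $2t$, and their $t$-element subsets have distinct sums in $\mathcal C_{\rm row}$. So either $k_1<t$, or $(k_1/t)^t\le\binom{k_1}{t}\le2^r$. The same argument applies to $k_2$. □

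**Theorem 2.** *Fix $\delta>0$, and let $X^\star\in\mathbb F_2^{n\times n}$ have $d\ge\delta n$, with $n$ sufficiently large. With $s_1=s_2=2t$, the algorithm returns $X^\star$ with probability at least $1-1/n$ in each of the following cases.*

*(a) $r\le c\log_2n$ for a fixed $c$, $t=\lceil c+1/4\rceil$, and $p\ge Kn^{-1/(2t)}\log n$, where $K$ depends only on $c$ and $\delta$. The time is $O(n^{2t+2}+n^6)$.*

*(b) $r\le\log_2^2n$, $t=\lceil 2r/\log_2n\rceil$, and $p\ge n^{-1/(4t)}$. The time is $O(16^rn^4+n^6)$.*

*Proof.* Apply Theorem 1 and Lemma 4 with $\epsilon=1/(5n)$.

In case (a), $k_1k_2\le t^2n^{2c/t}\le t^2n^{2-1/(2t)}$. All four thresholds are therefore $O(n^{-1/(2t)}\log n)$.

In case (b), $k_1k_2\le t^2n$. Each of $p_0,p_3,p_1^{2t},p_2^{2t}$ is then at most $(\log n)^{O(1)}/n\le n^{-1/2}$. Finally $n^{2t+2}\le16^rn^4$. □

By (b), a vanishing fraction of the entries suffices whenever $r=o(\log^2n)$. For this conclusion [1, Theorem 2] requires $r=o(\log n)$.

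*2) Random matrices:* For large $c$, relations of about half the weight are enough when $X^\star$ is random.

**Theorem 3.** *Fix $c>0$ and an integer $s\ge2$ with $c<(s-1)(1-\frac1{2s})$, for instance $s=\lceil c+3/2\rceil$. Let $X^\star=U_1U_2^T$, where $U_1,U_2\in\mathbb F_2^{n\times r}$ are independent and uniform and $r\le c\log_2n$. If $p\ge K(\log n/n)^{1/s}$ for a suitable $K=K(c,s)$, then the algorithm with $s_1=s_2=s$ and $d_1=d_2=n/3$ returns $X^\star$ with probability $1-o(1)$, in polynomial time.*

*Proof.* A uniform vector has weight below $n/3$ with probability at most $e^{-n/18}$. By a union bound, with probability $1-o(1)$ the rank is $r$ and both distances are at least $n/3$.

Put $m=\lceil(s-1)2^{(r+1)/(s-1)}\rceil$, so that $\binom m{s-1}\ge2^{r+1}$. Set aside $b=\lceil2\log_2n\rceil$ disjoint blocks of $m$ rows of $U_1$, which is possible for large $n$ because $c<s-1$. Within a block, the sums of $s-1$ rows are uniform and pairwise independent. By Chebyshev's inequality they all miss a given vector with probability at most $1/2$.

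Hence, with probability at least $1-n2^{-b}\ge1-1/n$, every other row is a sum of $s-1$ rows from some block. An element of $\mathcal C_1$ is then determined by its coordinates in the blocks, so $k_1\le bm$. The same bound holds for $k_2$. With $\epsilon=1/n$ we get
$$p_0=O\big(n^{2c/(s-1)-2}\log^3n\big)=o(n^{-1/s}),$$
and Theorem 1 applies. □

Taking $s=3$ extends the $\tilde O(n^{5/3})$ bound of [1] for random matrices from $c<1$ to $c<5/3$.

## V. A spectral algorithm for small rank

When $2^r\ll\sqrt n$ we can find equal rows even if they have no revealed column in common. We use the familiar scheme of spectral estimation followed by clustering (cf. [6], [7]). Step 4 removes the need for any assumption on cluster sizes or real coherence.

**Theorem 4.** *There is an absolute constant $K$ such that, if $X^\star\in\mathbb F_2^{n\times n}$ and*
$$p\ge K\,\frac{2^rn+n\log n+4^r\log n}{d^2},$$
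*then a randomized polynomial-time algorithm, given $r$, $d$ and $p$, returns $X^\star$ with probability $1-O(1/n)$.*

For $d\ge\delta n$ and $2^r\le\sqrt n$ this is $O(n(2^r+\log n))$ entries.

*Proof.* Define $p'\ge p/3$ by $(1-p')^3=1-p$. By randomly assigning the elements of $\Omega$, write it as a union of three independent sets $\Omega_1,\Omega_2,\Omega_3$ of density $p'$. We take $K$ large enough for each estimate below.

*Estimation.* The real matrix $M=(-1)^{X^\star}$ has at most $2^r$ distinct rows, and so has rank at most $2^r$. Let $Y$ equal $M/p'$ on $\Omega_1$ and zero elsewhere.

An $n\times n$ matrix with independent centered entries, bounded by $b$ and of variance at most $\sigma^2$, has operator norm $O(\sigma\sqrt n+b\sqrt{\log n})$ with probability at least $1-1/n$ [13, Corollary 3.12 and Remark 3.13]. Since $p'n\ge\log n$, this gives $\|Y-M\|=O(\sqrt{n/p'})$. A best approximation $\hat M$ to $Y$ of rank at most $2^r$ therefore satisfies
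$$\|\hat M-M\|_F^2\le2^{r+1}\,(2\|Y-M\|)^2=O(2^rn/p')\le d^2/64 .$$
Computing $\hat M$ to inverse polynomial accuracy is sufficient. Its signs give a binary matrix $\tilde X$ with at most $d^2/64$ wrong entries. Call a row *bad* if it has more than $d/8$ wrong entries. At most $d/8$ rows are bad.

*Grouping.* For each $k$, let $G_k$ be the set of rows $i$ whose entries in $\Omega_2$ disagree with row $k$ of $\tilde X$ at most $p'd/4$ times. By Chernoff bounds, with probability at least $1-n^2e^{-p'd/24}$, the following holds for all $k$. The set $G_k$ contains every row of $X^\star$ within distance $d/8$ of row $k$ of $\tilde X$, and none at distance $d/2$ or more. In particular, the rows of $X^\star$ in $G_k$ are all equal.

Keep the groups of size at least $a=d/2^{r+3}$, and let $R$ be their union. If row $i$ is not bad, then $G_i$ contains all of its copies. So each row outside $R$ is bad or has fewer than $a$ copies, and $R$ omits at most $d/8+2^ra=d/4$ rows. Construct column groups, with union $R'$, in the same way.

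*Completion.* The matrix $X^\star$ is constant on the product of a kept row group and a kept column group. With probability at least $1-n^2e^{-p'a^2}$, each such product meets $\Omega_3$. We then know $X^\star$ on $R\times R'$. Since $R'$ omits fewer than $d$ columns, the column space of this submatrix is $P_R(\mathcal C_{\rm col})$. Now apply Lemma 3 with $R_0=R$, $\Omega''=\Omega_3$ and $\epsilon=1/n$. □

## VI. Lower bounds for low-degree estimators

**Definition 1.** *An estimator has* degree at most $L$ *if it is a sum of real functions, each depending only on $\Omega\cap S$ and $P_{\Omega\cap S}(X)$ for some fixed set $S$ of at most $L$ positions.*

This includes every polynomial of degree $L$ in any real encoding of the symbols $0$, $1$ and "missing".

**Theorem 5.** *Fix $c,\alpha>0$, and suppose that either*

*(a) $\alpha>\max\{1-c,\,1/2\}$, or*

*(b) $\alpha>\frac{t+2}{2(t+1)^2}$ for some integer $t\ge1$ with $2t<c$.*

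*Then there are $\gamma>0$ and, for each large power of two $n$, a random $X\in\mathbb F_2^{n\times n}$ of rank at most $c\log_2n$ with the following properties. With probability $1-o(1)$ its row and column spaces have distance at least $n/3$. If $\Omega\sim\mathcal B([n]^2,p)$ is independent of $X$ and $p\le n^{-\alpha}$, then all estimators $f_{ij}$ of degree at most $n^\gamma$ satisfy*
$$\frac1{n^2}\sum_{i,j}\mathbb E\big(f_{ij}-(-1)^{X_{ij}}\big)^2\ge1-o(1).$$

The zero estimator has error $1$. For $c>2$, taking $t=\lceil c/2\rceil-1$ shows that (b) holds whenever $\alpha\ge1/(c-2)$.

We identify $A\subseteq[n]^2$ with its indicator matrix over $\mathbb F_2$, and with the bipartite graph formed by its edges. Call $A$ *even* if all its degrees are even. Write $X_A=P_A(X)$, $\chi_A=\prod_{(i,j)\in A}(-1)^{X_{ij}}$, $\mu_A=\mathbb E\chi_A$ and $L=\lfloor n^\gamma\rfloor$.

### A. Two lemmas

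The first lemma is a dual certificate in the spirit of [11]. For erasures it has a closed form.

**Lemma 5.** *Fix a position $o$ and a set $T$ of positions. Let $\Omega\sim\mathcal B(T,1/2)$ be independent of $X$, and put*
$$g_C=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\,\mathbb E[\chi_o\mid X_B].$$
*Then every $f$ of degree at most $L$ satisfies*
$$(\mathbb E\chi_of)^2\le\mathbb Ef^2\sum_{C\subseteq T,\ |C|\le L}\mathbb Eg_C^2.$$

*Proof.* Let $\omega_C$ be the indicator of $C\subseteq\Omega$, and let $z_C=\prod_{x\in C}(2\omega_{\{x\}}-1)$. Put $g=\sum_Cz_Cg_C$, summing over $C\subseteq T$ with $|C|\le L$. The $z_C$ are orthonormal and independent of $X$, so $\mathbb Eg^2=\sum_C\mathbb Eg_C^2$.

By inclusion–exclusion, $f$ is a sum of terms $\omega_CF(X_C)$ with $C\subseteq T$ and $|C|\le L$. Since $\sum_{B\subseteq C}g_B=\mathbb E[\chi_o\mid X_C]$, each such term satisfies
$$\mathbb E[g\,\omega_CF]=2^{-|C|}\sum_{B\subseteq C}\mathbb E[g_BF]=2^{-|C|}\,\mathbb E[\chi_oF]=\mathbb E[\chi_o\,\omega_CF].$$
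Thus $\mathbb E\chi_of=\mathbb Egf$, and the Cauchy–Schwarz inequality gives the result. □

**Lemma 6.** *If a connected bipartite graph with $v$ vertices and $\ell$ edges is a union of even graphs $A_0,\dots,A_j$, then $\sum_i\operatorname{rank}A_i\ge v-\ell/2-1$.*

*Proof.* Let $A$ be any bipartite graph, with isolated vertices now allowed. Let $T$ be a set of vertices outside which all degrees are even. Let $v_T$ count the vertices outside $T$, $\ell_T$ the edges with an end outside $T$, and $k_T$ the components disjoint from $T$. We claim that
$$\operatorname{rank}A\ge\Phi:=v_T-\ell_T/2-k_T.\tag{1}$$

We use induction on the number of vertices. If no vertex outside $T$ has degree two, each is isolated or has degree at least four, and so $\Phi\le0$. Otherwise suppose, by symmetry, that a row $i\notin T$ has exactly two neighbours $x,y$. If both lie in $T$, deleting $i$ preserves $\Phi$ and does not increase the rank, so we are done by induction.

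Suppose instead that $x\notin T$. Add column $x$ to column $y$, and delete row $i$ and column $x$. This lowers the rank by exactly one and keeps the degrees outside $T$ even. In the graph, it contracts the path $x,i,y$ to $y$ and then deletes double edges.

The contraction lowers $v_T$ by two, lowers $\ell_T$ by at least two, and preserves $k_T$. Deleting a double edge with both ends in $T$ does not change $\Phi$. Deleting any other double edge lowers $\ell_T$ by two and raises $k_T$ by at most one. So $\Phi$ falls by at most one in total, and (1) follows.

Now split the $A_i$ into components, which preserves the sum of the ranks. Order these pieces so that each one after the first meets an earlier one. Apply (1) to each piece, taking $T$ to be those of its vertices that appeared earlier. The values $v_T$ sum to $v$, the values $\ell_T$ sum to at most $\ell$, and the values $k_T$ sum to one. □

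### B. Proof of Theorem 5(a)

By decreasing $c$ and $\alpha$ if necessary, assume that $c\le1/2$ and $\alpha=1-c+\eta$ with $0<\eta\le1/2$. Put $\theta=\eta/2$, $\gamma=c\eta^2/32$ and $m=\lfloor c\log_2n\rfloor-2$, so that $2^m\ge n^c/8$. Let
$$X_{ij}=a_i+b_j+u_i^Tw_j,$$
where $a_i,b_j\in\mathbb F_2$ and $u_i,w_j\in\mathbb F_2^m$ are independent and uniform.

The rank is at most $m+2$. The column space lies in the span of the all-ones vector and $m+1$ independent uniform vectors, and likewise for the row space. The distance claim follows by a union bound, as in Theorem 3. Averaging over the factors shows that $\mu_A=2^{-m\operatorname{rank}A}$ if $A$ is even, and $\mu_A=0$ otherwise.

Fix a position $o$. Generate $\Omega$ as $\mathcal B(\Omega',1/2)$, where $\Omega'\sim\mathcal B([n]^2,2p)$. For $v\le\ell$, there are at most $(2\ell^2)^\ell n^v$ graphs in $[n]^2$ with $v$ vertices and $\ell$ edges. At most $(2\ell^2)^\ell n^{v-2}$ of them contain $o$.

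*Excluding graphs of small rank.* Let $\mathcal G$ be the event that $o\notin\Omega'$ and that every even $A\subseteq\Omega'$ with $|A|\le L$ has rank at least $\eta|A|/8$. If some $A$ violates this bound, then so does one of its components. By Lemma 6, that component has
$$v\le\ell/2+2\operatorname{rank}A<(1/2+\eta/4)\ell,$$
where $A$ now denotes the component. Since $\alpha\ge1/2+\eta$,
$$\Pr[\mathcal G^c]\le2p+\sum_{\ell\ge1}\ell\,\big(4L^2n^{-3\eta/4}\big)^\ell=o(1).$$

*Bounding $g_C$.* Assume $\mathcal G$, and let $C\subseteq\Omega'$ with $|C|\le L$. Suppose that $\Gamma=C\cup\{o\}$ has $v$ vertices and $\ell$ edges. The entries on different components of $\Gamma$ are independent. So if $\Gamma$ is disconnected, adding to $B$ an edge outside the component of $o$ does not change $\mathbb E[\chi_o\mid X_B]$, and $g_C=0$.

Suppose that $\Gamma$ is connected. For large $n$,
$$\sum_{\emptyset\ne A\subseteq C}\mu_A^\theta\le\big(1+2^{-m\eta^2/16}\big)^L-1\le\frac12.\tag{2}$$
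Fourier inversion gives, for $B\subseteq C$,
$$\mathbb E[\chi_o\mid X_B]=\frac{\sum_{A\subseteq B}\mu_{A\cup\{o\}}\chi_A}{1+\sum_{\emptyset\ne A\subseteq B}\mu_A\chi_A}.$$
By (2), we may expand the reciprocal of the denominator as an absolutely convergent geometric series. The resulting terms are indexed by tuples $(A_0,\dots,A_j)$ of subsets of $B$, with $A_1,\dots,A_j$ non-empty. They have magnitude $\mu_{A_0\cup\{o\}}\prod_{i\ge1}\mu_{A_i}$. The alternating sum defining $g_C$ retains exactly the tuples with union $C$.

A retained term is non-zero only if it expresses $\Gamma$ as a union of even graphs. In that case $v\le\ell$, so $\kappa:=\max\{0,v-\ell/2-1\}\le\ell/2$. By Lemma 6 the term has magnitude at most $2^{-(1-\theta)m\kappa}\prod_{i\ge1}\mu_{A_i}^\theta$. Summing over the $2^{\ell-1}$ choices of $A_0$ and using (2) gives $|g_C|\le2^\ell2^{-(1-\theta)m\kappa}$. Hence
$$g_C^2\le32^\ell\,n^{-2c(v-\ell/2-1)+c\theta\ell}.$$

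*Summing over $C$.* We have $\Pr[C\subseteq\Omega']\le2^\ell n^{-\alpha(\ell-1)}$. For given $v\le\ell$, the total exponent of $n$ from the count, this probability and the bound on $g_C^2$ is
$$\begin{aligned}&v-2-\alpha(\ell-1)-2c(v-\ell/2-1)+c\theta\ell\\&\qquad=(1-2c)(v-\ell)-(1-c-\eta)-(\eta-c\theta)\ell\ \le\ -3\eta\ell/4.\end{aligned}$$
Therefore
$$\Delta:=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{C\subseteq\Omega',\,|C|\le L}g_C^2\Big]\le\sum_{\ell\ge1}\ell\,\big(128(L+1)^2n^{-3\eta/4}\big)^\ell=o(1).$$

On $\mathcal G$ apply Lemma 5 conditionally on $\Omega'$, and on $\mathcal G^c$ use $|\chi_o|=1$. The Cauchy–Schwarz inequality gives $|\mathbb E\chi_of|\le\zeta\sqrt{\mathbb Ef^2}$, where $\zeta=\sqrt\Delta+\sqrt{\Pr[\mathcal G^c]}=o(1)$. Thus $\mathbb E(f-\chi_o)^2\ge1-\zeta^2$, uniformly in $o$. □

### C. Proof of Theorem 5(b)

We obtain limited independence from BCH codes, as in [14]. For large $n$, the extended BCH code $\mathcal D\subseteq\mathbb F_2^n$ has $d(\mathcal D)\ge2t+2$ and $\dim\mathcal D^\perp\le t\log_2n+1$. The Carlitz–Uchiyama bound gives $d(\mathcal D^\perp)\ge n/2-(t-1)\sqrt n$ [15, Ch. 9].

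Let the columns of $H$ be a basis for $\mathcal D^\perp$, and put
$$X=U_1H^T+HU_2^T$$
with $U_1,U_2$ independent and uniform. The rank is at most $2t\log_2n+2\le c\log_2n$. A vector $U_1x+Hy$ is uniform if $x\ne0$ and lies in $\mathcal D^\perp$ otherwise, so the distance claim follows by a union bound. Moreover $\mu_A=1$ if $A\in\mathcal D\otimes\mathcal D$, and $\mu_A=0$ otherwise.

Put $\beta=(t+2)/(2(t+1)^2)$. We claim that the number $N_\ell$ of elements of $\mathcal D\otimes\mathcal D$ of weight $\ell\ge1$ satisfies
$$N_\ell\le\ell\,(2t\ell^2)^\ell\,n^{\beta\ell}.\tag{3}$$

The graph of such an element has minimum degree at least $2t+2$. Given an ordering of its vertices, call a vertex *forced* if it is among the last $t$ neighbours of some vertex, and *free* otherwise. As in the proof of the Caro–Wei bound, choose the ordering at random. A vertex $x$ is free with probability at most $1-t/\deg y$, for each of its neighbours $y$. Averaging over $y$, the expected number of free vertices is at most
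$$\sum_x\sum_{y\sim x}\frac{1-t/\deg y}{\deg x}=\sum_{\text{edges }xy}\frac{\deg x+\deg y-2t}{\deg x\,\deg y}\le\beta\ell .$$
The last step holds because the summand decreases in each degree once both exceed $2t$. So some ordering has at most $\beta\ell$ free vertices.

There are at most $\ell(2\ell^2)^\ell$ ordered abstract bipartite graphs with $\ell$ edges and at most $\ell$ vertices. Given one, assign row and column indices to its vertices in order. A free vertex has at most $n$ choices. A forced vertex belongs to a neighbourhood with at most $t$ unassigned vertices, and this neighbourhood must be the support of an element of $\mathcal D$. Since $d(\mathcal D)>2t$, at most one set of indices completes it. So a forced vertex has at most $t$ choices, which proves (3).

We may assume that $\beta<\alpha\le1$. Take $\gamma=(\alpha-\beta)/4$. Call a position $o$ *exceptional* if $o\in\Omega$, or if some $A\in\mathcal D\otimes\mathcal D$ has $o\in A\subseteq\Omega\cup\{o\}$ and $|A|\le L+1$. By (3), the expected fraction of exceptional positions is at most
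$$p+n^{-2}\sum_{\ell=1}^{L+1}\ell N_\ell\,p^{\ell-1}\le p+\sum_{\ell\ge1}\ell^2\big(2t(L+1)^2n^{\beta-\alpha}\big)^\ell=o(1).$$

Given $\Omega$, the estimator $f_o$ is a linear combination of the $\chi_A$ with $A\subseteq\Omega$ and $|A|\le L$. If $o$ is not exceptional, all of these are orthogonal to $\chi_o$, and so $\mathbb E[(f_o-\chi_o)^2\mid\Omega]\ge1$. Averaging over $o$ and $\Omega$ completes the proof. □

If $H$ is known, completing this last ensemble is a linear problem. Theorem 5(b) therefore limits low-degree estimation and places no limit on Gaussian elimination.
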